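# Polynomial Noise Condition for Identifying Causal Graphs with Arbitrarily Many Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear non-Gaussian methods recover causal structure among variables that are never measured. Their identifiability theory takes the number of latent variables to be finite, although nothing limits how many causes lie behind a measurement. In this paper we allow countably many latent variables, require no pure children and no moment or tail conditions, and determine what the observed distribution identifies. The answer is the Zariski closure of the lines spanned by the columns of the mixing matrix.

Specifically, a homogeneous polynomial of degree at least three vanishes on these columns if and only if its differential operator annihilates the log-modulus of the observed characteristic function near the origin. We call this the Polynomial Noise (PN) condition. The Generalized Independent Noise (GIN) condition is a special case. Conversely, among mixing matrices whose column directions have semialgebraic closure, every identifiable quantity is a function of this variety. Graphically, for generic coefficients the variety is a finite union of subspaces spanned by explicitly described bottlenecks, which gives a criterion for the variables whose effects remain identifiable. We also give a root-$n$ estimator of the equations of the variety, and confidence sets that need no bound on the number of latent variables.

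## 1 Introduction

Causal discovery infers causal relations from observational data. Conditional independence constraints tolerate latent confounders but say little about them (Spirtes et al., 2000). Rank constraints locate latent variables but leave many directions open (Silva et al., 2006; Sullivant et al., 2010). Non-Gaussian noise supplies further information (Shimizu et al., 2006), and it has been used in two ways.

One approach recovers the mixing matrix by overcomplete independent component analysis (OICA) and reads the graph from it (Hoyer et al., 2008; Salehkaleybar et al., 2020). It has led to exact identifiability conditions (Adams et al., 2021) and to a characterization of distributional equivalence (Dai et al., 2026). Cumulant methods orient an edge under any finite number of confounders (Chen et al., 2025). The uniqueness theorem behind this approach (Kagan et al., 1973; Eriksson and Koivunen, 2004) is proved by eliminating the sources one at a time. It therefore needs both the true model and every competing model to be finite.

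The other approach tests independence between linear combinations of observed variables. Extending the Triad condition of Cai et al. (2019), Xie et al. (2020) introduced the GIN condition. Dai et al. (2022) and Xie et al. (2024) gave general graphical criteria for it. Tramontano et al. (2024) used independence constraints to identify the coefficients of a known graph under arbitrary confounding, subject to a genericity assumption on the noise. These methods rest on the Darmois–Skitovich theorem, whose published extensions to infinite sums restrict the coefficients (Ramachandran, 1967; Ibragimov, 2013; see Feldman, 2026). Moreover, independence relations can be absent altogether, even with a single confounder.

Two questions remain. How much of what OICA reports is a property of the data, and how much comes from assuming finitely many latent variables? And which condition extends GIN far enough to capture everything that does not depend on that assumption? We show that the answer to both is given by the polynomial equations satisfied by the columns of the mixing matrix.

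We make three contributions.

1. We define the PN condition and prove that it identifies the Zariski closure of the column directions of any convergent linear mixture (Theorem 1). Under a tameness condition on the directions, no finer invariant is identifiable (Theorem 2 and Corollary 2).
2. We compute this variety from the causal graph. Even for an infinite graph it is a finite union of subspaces (Theorem 3).
3. We estimate the variety, and prove that Theorem 1 is stable uniformly in the size of the competing model (Theorem 4). This also concerns finite models, whenever no bound on their size is known.

## 2 Problem Definition

We observe $\mathbf X\in\mathbb R^m$. A *form* is a real homogeneous polynomial of positive degree. Constants count as Gaussian variables.

**Definition 1 (Linear mixture and source variety).** A *linear mixture* is a finite sum or almost surely convergent series
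$$\mathbf X=\sum_j a_j\varepsilon_j,$$
with nonzero columns $a_j\in\mathbb R^m$ and independent real noise terms $\varepsilon_j$. Let $\mathcal C$ be the Euclidean closure of the union of $\{0\}$ and the lines $\mathbb Ra_j$ with $\varepsilon_j$ non-Gaussian. The *source variety* $\mathcal V$ is the Zariski closure of $\mathcal C$, that is, the common zero set of all forms vanishing on $\mathcal C$.

For a mixing matrix $A=(a_j)$, we write $\mathcal C(A)$ and $\mathcal V(A)$ for these sets when all noise terms are non-Gaussian. We call $A$ *tame* if $\mathcal C(A)$ is semialgebraic. Finite matrices are tame. So, almost surely, are matrices with infinitely many additional columns drawn independently and uniformly from a box or a ball.

**Definition 2 (Countable LiNGLaM).** A *countable linear non-Gaussian latent variable model* consists of a countable DAG with $m$ observed vertices, a coefficient on each edge, and an independent noise term at each vertex. It satisfies the following assumptions.

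- **A1. [Finite Reach]** Every vertex has finitely many descendants, at least one of them observed. A vertex counts as its own descendant.
- **A2. [Non-Gaussianity]** No noise term is Gaussian.
- **A3. [Convergence]** The observed vector is the linear mixture $\sum_v a_v\varepsilon_v$. The $i$th entry of $a_v$ is the total effect of $v$ on $X_i$: the sum, over directed paths, of the products of the coefficients.

Unlike Xie et al. (2020), we require no pure children, and we allow observed variables to cause both observed and latent variables. The columns of the observed vertices form a unitriangular matrix, so $A$ has rank $m$. Coefficients are *generic* if they are algebraically independent over $\mathbb Q$. This holds almost surely for independent draws from continuous distributions.

## 3 PN Condition and Its Implications in Countable LiNGLaM

We recall GIN, introduce and characterize PN, prove its completeness, and then interpret it graphically. The proofs are in the Supplementary Material.

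### 3.1 Generalized Independent Noise Condition

**Definition 3 (GIN condition).** For observed subvectors $\mathbf Y,\mathbf Z$, the pair $(\mathbf Z,\mathbf Y)$ satisfies GIN if $\omega^\top\mathbf Y$ is independent of $\mathbf Z$ for some $\omega\ne0$.

With finite variances, such an $\omega$ annihilates the cross-covariance matrix, which is how Xie et al. (2020) compute it.

**Example 1.** Let $X_1\to X_2$ have one latent confounder. The columns are $(0,1)$, $(1,b)$ and $(1,c)$, with $b,c$ distinct and nonzero. No GIN condition with nonempty $\mathbf Z$ holds. However, all three columns satisfy the cubic equation $x_1(x_2-bx_1)(x_2-cx_1)=0$.

### 3.2 Polynomial Noise Condition

Let $\varphi$ be the characteristic function of $\mathbf X$, and put
$$\Psi(t)=-\log|\varphi(t)|^2 .$$
This function is continuous near the origin, whatever the tails of $\mathbf X$.

**Definition 4 (PN condition).** A form $P$ of degree at least three satisfies PN if $P(\partial)\Psi=0$ near the origin, in the sense of distributions.

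The restriction on the degree removes Gaussian terms. It loses nothing, since any form can be multiplied by $|x|^2$. For finite mixtures, such differential equations underlie the OICA algorithms of Taleb (2001) and Comon and Rajih (2006). Our main theorem determines their meaning for every mixture.

**Theorem 1.** *For any linear mixture, a form $P$ of degree at least three satisfies PN if and only if $P(a_j)=0$ for every non-Gaussian $\varepsilon_j$. In that case $P(\partial)\Psi=0$ on every ball about the origin on which $\varphi$ has no zero.*

*Consequently, two linear mixtures with the same distribution have the same source variety.*

The difficult direction is "only if". Infinitely many columns may accumulate along $\{P=0\}$, and infinitely many sources can cancel a non-Gaussian source exactly, as Theorem 2 will show.

Our proof averages over rotations to obtain one-dimensional identities with weights $P(a_j/|a_j|)^{2k}$. The classical $\alpha$-decomposition theorems (Linnik and Ostrovskii, 1977) treat such identities when the weights are bounded away from zero, which fails here. We instead use many exponents $k$ together and interpolate analytically between them. This forces an auxiliary cumulant generating function to be entire of order zero.

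**Corollary 1.** *Let $\mathbf X$ be a linear mixture with source variety $\mathcal V$.*

1. *If its distribution has some finite mixture representation, then all its representations, finite or infinite, have the same finite set of non-Gaussian lines.*
2. *If $\mathbf X$ is distributed as a sum of independent random vectors, with arbitrary laws, supported on subspaces $U_1,\dots,U_r$, then $\mathcal V\subseteq U_1\cup\dots\cup U_r$.*

Thus the number of distinct source directions, finite or infinite, is determined by the data. In Example 1, no infinite collection of confounders with other directions can imitate the single one. Part 2 also covers competitors whose latent blocks are internally nonlinear.

GIN corresponds to forms with two distinct linear factors.

**Proposition 1.** *In a countable LiNGLaM, $\omega^\top\mathbf Y$ is independent of $\mathbf Z$ if and only if $(\omega^\top x_{\mathbf Y})\,x_z^2$ satisfies PN for every $z\in\mathbf Z$.*

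### 3.3 Completeness of the PN Condition

The next theorem shows that the positions of the columns inside the source variety can be lost.

**Theorem 2.** *Let the mixing matrices $A$ and $B$ share $m$ linearly independent columns, up to scale. Suppose that $\mathcal C(A)\cap\mathcal C(B)$ contains a closed semialgebraic union of lines $\mathcal Z$ whose Zariski closure contains all columns of $A$ and $B$. Then there are non-Gaussian noise terms, each with a density and all moments, such that $A\varepsilon$ and $B\varepsilon'$ have the same distribution.*

Call a function of the mixing matrix *identifiable* if it takes the same value on any two matrices that generate a common distribution with non-Gaussian noise.

**Corollary 2.** *On the class of tame mixing matrices of rank $m$, a function is identifiable if and only if it depends on $A$ only through $\mathcal V(A)$. Equivalently, it depends only on which PN conditions hold.*

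For finite matrices, $\mathcal V(A)$ is the union of the column lines, and Corollary 2 gives the classical conclusion of OICA.

**Example 2.** Let latent confounders have total effects $(1,r_k)$ on $(X_1,X_2)$, with $r_k$ dense in $[1,2]$. In one model add $X_1\to X_2$ with coefficient $-1$. In another add $X_2\to X_1$ with coefficient $5$. The confounder directions are Zariski dense in $\mathbb R^2$, so the two models generate the same distribution for suitable noise. With any finite subset of these confounders, they could not.

The overlap required in Theorem 2 cannot simply be dropped.

**Proposition 2.** *Suppose $A$ and $B$ generate a common distribution with non-Gaussian noise. If a form of even degree is nonnegative on $\mathcal C(A)$ and nonpositive on $\mathcal C(B)$, then it vanishes on both.*

### 3.4 Graphical Criteria of PN in Terms of Countable LiNGLaM

A vertex $v$ is *behind* a vertex set $T$ if every directed path from $v$ to an observed vertex meets $T$. Paths of length zero are included. Write $\langle T\rangle=\operatorname{span}\{a_v:v\in T\}$. The graphical criterion for GIN involves one cut, whereas the criterion for PN involves finite families of cuts.

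**Definition 5 (Saturated set).** A finite nonempty vertex set $T$ is *saturated* if there is no finite family of sets, each with fewer than $|T|$ elements, such that every vertex behind $T$ is behind one of them.

Every singleton is saturated. In a finite graph no other set is.

**Theorem 3.** *Consider a countable LiNGLaM with generic coefficients.*

1. *The source variety is*
$$\mathcal V=\bigcup_{T\text{ saturated}}\langle T\rangle .$$
*Finitely many of these sets suffice, and $\dim\langle T\rangle=|T|$ for every saturated $T$.*
2. *If $v$ is behind no saturated set of size at least two, then every linear mixture with the same distribution has a non-Gaussian column parallel to $a_v$.*
3. *For a residual set of coefficients in the product topology, $\mathcal C(A)=\mathcal V(A)$. For these coefficients the criterion in part 2 is also necessary: if it fails, then for some noise distributions the observed law has a representation with no column parallel to $a_v$.*

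An infinite latent graph therefore has a finite identifiable summary. It consists of finitely many individually visible sources and finitely many bottlenecks. For each maximal bottleneck, the data determine its number of variables and the span of their effects.

**Example 3.** In Figure 1 of Xie et al. (2020), $L_1,L_2$ share four measurements, $L_3$ and $L_4$ have two each, and $L_i\to L_j$ for $i<j$. Add infinitely many latent roots, each pointing to $L_1$ and $L_2$. The only saturated set of size at least two is $\{L_1,L_2\}$. Hence $\mathcal V$ is the union of one plane and ten lines. The data determine that the first cluster has two latent parents, and they determine the effects of $L_3$ and $L_4$ up to scale.

**Corollary 3.** *Consider two countable LiNGLaMs whose observed variables have no children, with coefficients in the residual sets of Theorem 3. They generate a common distribution for some choice of non-Gaussian noise if and only if their unions of subspaces coincide.*

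## 4 PN Condition-Based Algorithm for Estimating the Source Variety

We first estimate the equations of $\mathcal V$, and then localize the strongly non-Gaussian sources. The data are $n$ independent observations.

### 4.1 Step 1: Finding the Equations

Choose $\rho$ with $|\varphi|\ge1/2$ on $\{|t|\le\rho\}$. It suffices that $\Pr(|\mathbf X|>1/(2\rho))\le1/8$. Fix a smooth cutoff $\chi$, supported inside this ball and equal to one near zero. Equip the forms of degree $d$ with a Euclidean norm. For a function $g$ on the ball, define
$$(R_gP)(x)=\int g(t)\,P(\partial_t)\big[\chi(t)e^{ix\cdot t}\big]\,dt .$$
We regard $R_g$ as a real-linear map into $L^2$ of the standard Gaussian measure.

> **Algorithm 1: Estimating the PN Conditions**
>
> **Input:** data, a degree $d\ge3$, and $\rho$.
>
> 1. Compute the empirical characteristic function $\hat\varphi$ and set $\hat\Psi=-2\log\max(|\hat\varphi|,1/2)$.
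> 2. Let $\hat I_d$ be the span of the right singular vectors of $R_{\hat\Psi}$ with singular value at most $n^{-1/4}$.
> 3. Let $\hat{\mathcal V}_d$ consist of the unit vectors $\theta$ with $|P(\theta)|\le n^{-1/4}\|P\|$ for all $P\in\hat I_d$.
>
> **Return:** $\hat I_d$ and $\hat{\mathcal V}_d$.

Let $I_d$ be the space of forms of degree $d$ vanishing on $\mathcal V$.

**Proposition 3.** *For every linear mixture, the orthogonal projections onto $\hat I_d$ and $I_d$ differ by $O_P(n^{-1/2})$. The set $\hat{\mathcal V}_d$ converges in probability, in Hausdorff distance, to the zero set of $I_d$ on the unit sphere. The zero set of $I_d$ contains $\mathcal V$, and equals it for all large $d$. If $\mathcal V$ is a union of $r$ subspaces, $d\ge\max(r,3)$ suffices.*

### 4.2 Step 2: Localizing the Non-Gaussian Sources

Call a term $a\varepsilon$ *$\delta$-non-Gaussian* if the law of $|a|\varepsilon$ has Lévy distance at least $\delta$ from every Gaussian law. Models with different causal directions can be arbitrarily close in distribution (Genin, 2021). The next theorem shows that adding latent variables, however many, cannot conceal such a term away from $\mathcal V$.

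**Theorem 4.** *Let $\mathbf X$ be a linear mixture with source variety $\mathcal V$, and let $\delta>0$. Suppose linear mixtures $\mathbf X^{(N)}$, with any numbers of terms, converge in distribution to $\mathbf X$. If $\mathbf X^{(N)}$ has a $\delta$-non-Gaussian term with unit direction $\theta^{(N)}$, then $\operatorname{dist}(\theta^{(N)},\mathcal V)\to0$.*

This yields confidence sets. By the Vapnik–Chervonenkis inequality, there are $r_n\to0$ such that, for every law, the empirical law is within Kolmogorov distance $r_n$ with probability at least $1-\gamma$. Collect the directions of all $\delta$-non-Gaussian terms of all mixtures within $r_n$ of the empirical law.

At every sample size, this set contains all true $\delta$-non-Gaussian directions with probability at least $1-\gamma$. By Theorem 4, it eventually lies in any given neighborhood of $\mathcal V$, almost surely. Neither statement assumes anything about the number or strength of the other sources.

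## 5 Discussion and Further Work

Theorems 1 and 4 hold for all linear mixtures. The converse results have two restrictions. They concern the worst case over noise distributions, so particular noise families may reveal more. They also require tameness, or the residual coefficients of Theorem 3, and we do not classify direction sets that accumulate very sparsely.

Corollary 2 determines all identifiable functions on the tame class. It does not decide, for every individual pair of tame matrices, whether they share a distribution. Theorem 2 gives a sufficient condition and Proposition 2 a necessary one.

The results are theoretical, and we report no experiments. The constant in Proposition 3 depends on the distribution. Theorem 4 is proved by compactness, so explicit rates and an efficient computation of the confidence sets remain open.

## 6 Conclusion

Without a finiteness assumption, non-Gaussianity identifies the source variety, and on tame models it identifies no finer invariant. The PN conditions are the equations of this variety. GIN supplies some of them, and OICA is the case in which the variety is a finite union of lines. For generic causal graphs, the variety is determined by the saturated sets.

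# Supplementary Material

## A Proofs and Illustrations

We first state four known results.

**Cramér's Theorem.** If a sum of two independent real random variables is Gaussian, both are Gaussian.

**Ostrovskii's Theorem** (Linnik and Ostrovskii, 1977; see also Eremenko and Fryntov, 2021). If a characteristic function equals $e^{g}$, where $g$ is entire and $\log^+\max_{|z|\le r}|g(z)|=o(r)$, then the distribution is Gaussian.

**Sadullaev's Theorem** (Sadullaev, 1983). Let $W\subseteq\mathbb C^m$ be an irreducible algebraic variety. Let $K,K'\subseteq W$ be compact, with $K$ not pluripolar in $W$. Then there is an $L$ such that $\sup_{K'}|p|\le L^{\deg p}\sup_K|p|$ for every polynomial $p$.

**Path Rank Formula** (Lindström–Gessel–Viennot and Menger; see Sullivant et al., 2010; Dai et al., 2026). For generic coefficients and a finite vertex set $S$, $\dim\langle S\rangle$ is the least size of a set that all vertices of $S$ are behind. By A1, this concerns a finite subgraph.

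### A.1 Two Lemmas

A *family* consists of countably many symmetric real variables $\xi_j$ with $\sum_j\mathbb E\min(1,\xi_j^2)<\infty$, together with a Lévy measure $\nu$ on $\mathbb R^m$. The measure $\nu$ is needed only for Theorem 4.

To each $x\ne0$ we attach $\xi_x=|x|(N-N')$, where $N,N'$ are independent Poisson variables of mean one. The index $s$ ranges over the indices $j$ and the points $x$, and $\lambda$ is counting measure plus $\nu$. Put
$$\psi_s(u)=-\log\mathbb E\cos(u\xi_s),\qquad\text{so that}\qquad\psi_x(u)=2(1-\cos|x|u).$$

Dominated convergence gives $\sum_j\mathbb E\min(1,u^2\xi_j^2)\to0$ as $u\to0$. Hence, on a small interval $[-\rho,\rho]$,
$$0\le\psi_j\le4\,\mathbb E\min(1,\xi_j^2),\qquad0\le\psi_x\le4\min(1,|x|^2).$$
These bounds are $\lambda$-integrable.

**Lemma 1.** *Let $\Phi(t)=q(t)+\int e_s\psi_s(\theta_s\cdot t)\,d\lambda$, where $q$ is quadratic, the $\theta_s$ are unit vectors, and $e_s=\pm1$. Let $Q$ be a form of even degree $n\ge4$ with $Q(\partial)\Phi=0$ on $\{|t|<\rho\}$. Then*
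$$G(u)=\int e_sQ(\theta_s)\psi_s(u)\,d\lambda$$
*is a polynomial of degree less than $n$ on $(-\rho,\rho)$.*

*Proof.* Let $g\in C_c^\infty(-\rho,\rho)$ be even. Its Fourier transform is even and entire, so $\hat\chi(\zeta)=\hat g(\sqrt{\zeta\cdot\zeta})$ is entire on $\mathbb C^m$. It decays rapidly on $\mathbb R^m$, and $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$. By the Paley–Wiener theorem, $\chi$ is smooth and compactly supported in $\{|t|<\rho\}$.

By the Fourier slice theorem, the integral of $\chi$ over $\{\theta\cdot t=u\}$ is $g(u)$ for every unit $\theta$. The corresponding integral of $Q(\partial)\chi$ is $Q(\theta)g^{(n)}(u)$. Therefore
$$0=\int\Phi\,Q(\partial)\chi\,dt=\int G\,g^{(n)}\,du .$$
The last integral also vanishes for odd $g$, since $G$ is even. Thus $G^{(n)}=0$. ∎

**Lemma 2.** *Let $0\le w_s\le1$ be measurable weights, and let $d\ge4$ be even. Suppose that for every odd $k\ge1$,*
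$$G_k(u)=\int w_s^k\,\psi_s(u)\,d\lambda$$
*agrees near zero with a polynomial of degree less than $kd$. Then $\xi_j$ is Gaussian whenever $w_j>0$.*

*Proof.* Discard the indices with $w_s=0$. Write $\kappa_n(s)$ for the $n$th cumulant of $\xi_s$, when it exists. Put $\mu_n(j)=\mathbb E|\xi_j|^n$ and $\mu_n(x)=2|x|^n$, so that $|\kappa_n|\le C_n\mu_n$.

**Step 1: moments.** We show that for every even $n\ge4$,
$$\int w_s\,\mu_n(s)\,d\lambda<\infty,\qquad\int w_s^k\,\kappa_n(s)\,d\lambda=0\quad\text{for odd }k\le n/d.\tag{1}$$
The second identity is trivial for odd $n$, by symmetry.

Let $n=2p$ and define
$$\Delta_hg=\sum_{l=-p}^p(-1)^l\binom{2p}{p+l}g(lh).$$
This functional sends $u\mapsto\cos ux$ to $2^p(1-\cos hx)^p$. For $g\in C^n$, we have $h^{-n}\Delta_hg\to(-1)^pg^{(n)}(0)$.

For a symmetric $\xi$ with characteristic function $f$, put $y_i=\mathbb E(1-\cos h\xi)^i$. We claim that there are $c,C>0$, depending only on $p$, such that
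$$|\Delta_h\log f-2^py_p|\le C\,y_1y_{p-1}\qquad\text{if }y_1\le c.\tag{2}$$

Indeed, $\cos lx$ is a polynomial of degree $|l|$ in $1-\cos x$, with constant term one. So $\Delta_h\log f=F(y_1,\dots,y_p)$ for a fixed function $F$, analytic and zero at the origin, with linear part $2^py_p$.

Give $y_i$ weight $i$. For bounded $\xi$, we have $y_i\sim(h^2/2)^i\,\mathbb E\xi^{2i}$ and $\Delta_h\log f=O(h^{2p})$. The possible vectors $(\mathbb E\xi^2,\dots,\mathbb E\xi^{2p})$ contain an open set. Hence every monomial of $F$ has weight at least $p$.

Every nonlinear monomial of $F$ therefore contains a product of between $2$ and $p$ factors whose weight is at least $p$. Hölder's inequality gives $y_ay_b\le y_1y_{a+b-1}\le y_{a+b}$, and clearly $y_{a+1}\le2y_a$. So that product is at most $2^{p^2}y_1y_{p-1}$. Each remaining factor is at most $2^py_1$. Summing the power series proves (2).

Next let $\tau\ge1$, $v=\mathbb E\min(1,\xi^2/\tau^2)$ and $b=(h\tau)^2$. Split the expectation at $|\xi|=\tau$ and apply Hölder's inequality to the outer part. For $1\le i<p$ this gives
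$$y_i\le b^iv+v^{1-i/p}y_p^{i/p}\le2v^{1-i/p}(y_p+vb^p)^{i/p}.$$
Hence $y_1y_{p-1}\le4v(y_p+vb^p)$.

Fix $\tau$ so large that $\sum_jv_j\le\min(1,1/(4C))$. For all small $h$ and all $j$, inequality (2) gives
$$\big|-\Delta_h\psi_j-2^py_p(j)\big|\le y_p(j)+v_j(h\tau)^n.\tag{3}$$
Also $-\Delta_h\psi_x=2^{p+1}(1-\cos h|x|)^p\ge0$. Consequently
$$\sum_jw_jy_p(j)+\int w_x(-\Delta_h\psi_x)\,d\nu\le-\Delta_hG_1+(h\tau)^n=O(h^n).$$
Divide by $h^n$. Fatou's lemma proves the first part of (1).

Now $-h^{-n}\Delta_h\psi_s\to\kappa_n(s)$. By (3) and the first part of (1), the convergence is dominated with respect to $w^kd\lambda$. Since $\Delta_hG_k=0$ for small $h$ when $n\ge kd$, the second part follows.

**Step 2: rescaled sums.** Let $\alpha_0=1/(2d)$ and $\alpha\in[\alpha_0,2\alpha_0]$. With all summands independent, set
$$S_\alpha=\sum_jw_j^\alpha\xi_j+W_\alpha,$$
where $W_\alpha$ has characteristic function $\exp(-\int\psi_x(w_x^\alpha u)\,d\nu)$.

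By (1), $\int w^{\alpha n}\mu_n\,d\lambda<\infty$ for even $n\ge2d$. The inequality $|y|^q\le\min(1,y^2)+|y|^n$, for $2\le q\le n$, extends this to all orders at least two. Thus the cumulants of the partial sums converge, and their moments of each order are bounded. By uniform integrability, $S_\alpha$ has all moments. Its formal cumulant series is
$$K_\alpha(z)=\sum_{n\ge2}c_n(\alpha)z^n,\qquad c_n(\alpha)=\frac1{n!}\int w^{\alpha n}\kappa_n\,d\lambda .$$
We also put
$$\bar c_n(\alpha)=\frac1{n!}\int w^{\alpha n}|\kappa_n|\,d\lambda,$$
which is nonincreasing in $\alpha$.

We claim that $K_{\alpha_0}$ has a positive radius of convergence. Put $D=4d$. By (1), $c_n(\alpha_0)=0$ whenever $n\equiv2d\pmod D$. Define
$$\beta_l=\frac{\mathbb ES_{\alpha_0}^l}{l!},\qquad\Gamma=30(2e)^D,\qquad R_n=\max_{1\le l\le n}(\Gamma l^2\beta_l)^{1/l}.$$

Suppose that $R_n$ is unbounded. Then there are arbitrarily large $n\equiv2d\pmod D$ for which the maximum is attained at an even $l\in(n-D,n]$. For large such $n$,
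$$\frac{(l!)^{n/l}}{n!}\ge\Big(\frac l{en}\Big)^{n-l}\ge(2e)^{-D}.$$
Lyapunov's inequality then gives
$$\beta_n\ge\frac{(l!\,\beta_l)^{n/l}}{n!}\ge\frac{(2e)^{-D}}2\cdot\frac{R_n^n}{\Gamma n^2}.$$

On the other hand, the $n$th coefficient of $\log(1+\sum_l\beta_lz^l)$ vanishes. Using $\sum_{l=1}^{n-1}l^{-2}(n-l)^{-2}\le7n^{-2}$ repeatedly, we obtain
$$\beta_n\le\sum_{r\ge2}\ \sum_{l_1+\dots+l_r=n}\beta_{l_1}\cdots\beta_{l_r}\le\frac{R_n^n}{\Gamma n^2}\sum_{r\ge2}\Big(\frac7\Gamma\Big)^{r-1}\le\frac{14}\Gamma\cdot\frac{R_n^n}{\Gamma n^2}.$$
The two bounds contradict the choice of $\Gamma$. So $R_n$ is bounded, and the claim follows.

**Step 3: control of cancellation.** If $K_\alpha$ has radius of convergence greater than $r$, then
$$\bar c_n(\alpha)\,r^n\le2K_\alpha(r)\qquad\text{for all }n\ge2.\tag{4}$$

To see this, note that the moment series of $S_\alpha$ converges to $e^{K_\alpha}$ on a disc of radius greater than $r$. So the moment generating function of $S_\alpha$ is finite and has no zero there. The same holds for each independent summand $w_j^\alpha\xi_j$. Its cumulant generating function $k_j$ is therefore analytic on that disc, and
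$$\operatorname{Re}k_j(z)\le k_j(\operatorname{Re}z)\le k_j(r)\qquad(|z|\le r).$$
Carathéodory's coefficient inequality gives
$$w_j^{\alpha n}|\kappa_n(j)|\,r^n/n!\le2k_j(r).$$
The same bound holds for $k_x(z)=2(\cosh(w_x^\alpha|x|z)-1)$, whose coefficients are nonnegative. Finally, $\int k_s(r)\,d\lambda\le K_\alpha(r)$, because omitting an independent symmetric summand cannot increase a moment generating function. This proves (4).

**Step 4: interpolation.** Suppose $\delta>0$ and $\alpha\pm\delta\in[\alpha_0,2\alpha_0]$. We claim that
$$|c_n(\alpha)|\le3e^{-2\delta n/5}\sqrt{\bar c_n(\alpha-\delta)\,\bar c_n(\alpha+\delta)}.\tag{5}$$

Put $H=\delta n$ and $\bar c_\pm=\bar c_n(\alpha\pm\delta)$. We may assume $\bar c_\pm>0$. The function
$$g(z)=\bar c_-^{\,-(H-z)/(2H)}\ \bar c_+^{\,-(H+z)/(2H)}\ \frac1{n!}\int w^{\alpha n+z}\kappa_n\,d\lambda$$
is analytic on $|\operatorname{Re}z|<H$. By Hölder's inequality, it is bounded by one there.

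By (1), $g$ vanishes whenever $\alpha n+z$ is an odd integer. So it has at least $H/2-1$ zeros in $[-H/2,H/2]$. The map $z\mapsto\tan(\pi z/(4H))$ takes the strip onto the unit disc. It takes these zeros to points of modulus at most $\tan(\pi/8)<e^{-4/5}$. Dividing by their Blaschke factors gives
$$|g(0)|\le e^{-(4/5)(H/2-1)}\le3e^{-2H/5},$$
which is (5).

Define $M(\alpha,\sigma)=\sup_{n\ge2}\bar c_n(\alpha)e^{n\sigma}$. Suppose that $M(\alpha-\delta,\sigma_-)\le\Lambda$ and $M(\alpha+\delta,\sigma_+)\le\Lambda$, and let $\sigma=(\sigma_-+\sigma_+)/2$. By (5), $K_\alpha$ converges beyond $r=e^{\sigma+\delta/5}$, and
$$K_\alpha(r)\le3\Lambda\sum_{n\ge1}e^{-\delta n/5}\le15\Lambda/\delta.$$
Hence, by (4),
$$M\Big(\alpha,\ \frac{\sigma_-+\sigma_+}2+\frac\delta5\Big)\le\frac{30}\delta\,\Lambda.\tag{6}$$

**Step 5: iteration.** By Steps 2 and 3, there are $\sigma_0$ and $\Lambda_0$ such that $M(\alpha,\sigma_0)\le\Lambda_0$ for all $\alpha\in[\alpha_0,2\alpha_0]$. Fix an integer $N\ge1$, and set
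$$\delta=\frac1{4dN},\qquad\alpha_i=\alpha_0+i\delta,\qquad h_i=\frac{i(2N-i)}{2N^2}\qquad(0\le i\le2N).$$
We prove by induction on $t=0,\dots,N^2$ that
$$M(\alpha_i,\ \sigma_0+t\,h_i\,\delta/5)\le\Lambda_0(30/\delta)^t .$$
This holds for $t=0$, and at $i=0,2N$, where $h_i=0$. At the other indices, the induction step follows from (6) and the monotonicity of $M$ in $\sigma$, because
$$t\,\frac{h_{i-1}+h_{i+1}}2+1=th_i-\frac t{2N^2}+1\ge(t+1)h_i .$$

Take $i=N$ and $t=N^2$. For $\alpha_*=3/(4d)$ we obtain
$$M\big(\alpha_*,\ \sigma_0+N/(40d)\big)\le\Lambda_0(120dN)^{N^2}.$$
Since $N$ is arbitrary, $K_{\alpha_*}$ is entire, and
$$\log^+\max_{|z|\le r}|K_{\alpha_*}(z)|=O\big((\log r)^2\log\log r\big).$$
By Ostrovskii's theorem, $S_{\alpha_*}$ is Gaussian. By Cramér's theorem, so is every $\xi_j$. ∎

### A.2 Proof of Theorem 1

Put $\theta_j=a_j/|a_j|$ and $\xi_j=|a_j|(\varepsilon_j-\varepsilon_j')$, where $\varepsilon'$ is an independent copy of $\varepsilon$. The series $\sum_j\theta_j\xi_j$ converges almost surely. The three-series theorem, applied to each coordinate, gives $\sum_j\mathbb E\min(1,\xi_j^2)<\infty$. So the $\xi_j$ form a family with $\nu=0$, and
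$$\Psi(t)=\sum_j\psi_j(\theta_j\cdot t).$$
By Dini's theorem, this converges locally uniformly where $\varphi\ne0$.

Suppose $P$ vanishes on all non-Gaussian columns. Then $P(\partial)$ annihilates their terms, since $P(\partial)\psi_j(\theta_j\cdot t)$ contains the factor $P(\theta_j)$. It also annihilates the Gaussian terms, which are quadratic. Hence $P(\partial)\Psi=0$ on every ball where $\varphi\ne0$.

Conversely, suppose $P$ satisfies PN. Scale it so that $|P|\le1$ on the unit sphere. Apply Lemma 1 with $Q=P^{2k}$. This verifies the hypothesis of Lemma 2 with $w_j=P(\theta_j)^2$ and $d=2\deg P$. So $\xi_j$ is Gaussian whenever $P(a_j)\ne0$. By Cramér's theorem, so is $\varepsilon_j$.

Thus $\mathcal V$ is the common zero set of the forms satisfying PN, which depends only on the distribution. ∎

### A.3 Proofs of Corollary 1 and Propositions 1 and 2

*Corollary 1.* A finite union of lines is Zariski closed. Under the hypothesis of part 1, $\mathcal V$ is such a union. The non-Gaussian lines of any representation form a subcollection whose closure is $\mathcal V$, so they are all of its lines.

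For part 2, let $a\notin\bigcup_iU_i$. Choose $\omega_i\perp U_i$ with $\omega_i\cdot a\ne0$. The characteristic function of the $i$th summand is constant in direction $\omega_i$. Hence $|x|^2\prod_i(\omega_i\cdot x)$ satisfies PN. It is nonzero at $a$, so $a\notin\mathcal V$. ∎

*Proposition 1.* If the stated forms satisfy PN, Theorem 1 shows that no noise term enters both $\omega^\top\mathbf Y$ and $\mathbf Z$. They are therefore independent.

Conversely, assume independence and fix $z\in\mathbf Z$. The pair $(\omega^\top\mathbf Y,z)$ is a linear mixture in $\mathbb R^2$. Its function $\Psi$ is a sum of functions of one coordinate each, so $x_1x_2^2$ satisfies PN for this pair. By Theorem 1, $(\omega^\top x_{\mathbf Y})x_z^2$ vanishes at every $a_v$. Applying Theorem 1 to $\mathbf X$ finishes the proof. ∎

*Proposition 2.* Multiply the form by a small positive multiple of $|x|^2$, obtaining $P$ of even degree $d\ge4$ with $|P|\le1$ on the sphere. Combine the symmetrized terms of both mixtures into one family, with $e_j=1$ for $A$ and $e_j=-1$ for $B$. Equality of distributions gives $\sum_je_j\psi_j(\theta_j\cdot t)=0$ near zero. For odd $k$, we have $e_jP(\theta_j)^k=|P(\theta_j)|^k$. Lemmas 1 and 2 apply with $w_j=|P(\theta_j)|$. Since no term is Gaussian, every $w_j$ is zero. ∎

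### A.4 Proofs of Theorem 2 and Corollary 2

We match the characteristic functions on a ball and then make both vanish outside it. The second device comes from Khinchin's classical example of non-cancellation for convolutions (Feller, 1971, Chapter XV). Poisson sources were used for approximate indistinguishability in OICA by Anderson et al. (2014).

**A polynomial inequality.** Let $\mathcal V$ be the Zariski closure of $\mathcal Z$. There is an $L\ge1$ such that every form $p$ of degree $n$ satisfies
$$|p(x)|\le(L|x|)^n\sup_{\theta\in\mathcal Z,\ |\theta|=1}|p(\theta)|\qquad(x\in\mathcal V).\tag{7}$$
This is trivial when $\mathcal Z=\mathcal V$, which is the only case used in Theorem 3 and Corollary 3.

In general, $\mathcal Z$ is a finite union of connected Nash submanifolds. The complex Zariski closure of each is irreducible, and its complex dimension equals the real dimension of the manifold (Bochnak et al., 1998). A small compact neighborhood in the manifold, chosen inside the regular locus of that closure, is totally real of maximal dimension. It is therefore not pluripolar. Sadullaev's theorem, applied to each closure, and homogeneity give (7).

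**A norm.** For a form $g_n(t)$ of degree $n$, let $\|g_n\|_{\mathcal Z}$ be the infimum of $\sum_i|c_i|$ over finite representations
$$g_n(t)=\sum_ic_i(\theta_i\cdot t)^n,\qquad\theta_i\in\mathcal Z,\ |\theta_i|=1.$$
Every linear functional on forms of degree $n$ sends $(x\cdot t)^n$ to $p(x)$ for some form $p$. So (7) and finite-dimensional duality give
$$\|(x\cdot t)^n\|_{\mathcal Z}\le(L|x|)^n\qquad(x\in\mathcal V).$$

For even power series $g=\sum_{n\ge2}g_n$, put $\|g\|=\sum_n4^n\|g_n\|_{\mathcal Z}$. The series of finite norm form a Banach space, and the norm dominates the supremum on the unit ball. For $x\in\mathcal V$, the function
$$E_x(t)=\cos(x\cdot t)-1$$
belongs to this space. It depends continuously on $x\in\mathcal V$, by continuity in each degree and dominated convergence.

**Representation with prescribed signs.** For even $n\ge2$, multiply $u^n$ by a fixed smooth even cutoff, equal to one on $[-1,1]$ and supported in $[-2,2]$. Its Fourier series on $[-\pi,\pi]$ gives
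$$u^n=\sum_{l\ge1}\gamma_{nl}(\cos lu-1)\quad(|u|\le1),\qquad\sum_ll^N|\gamma_{nl}|\le C_N4^n\quad\text{for all }N\ge0.$$
Hence every $g$ of finite norm can be written on the unit ball as
$$g=\sum_i\gamma_iE_{x_i},\qquad x_i\in\mathcal Z,\qquad\sum_i|\gamma_i|(1+|x_i|)^N\le C_N'\|g\|.$$

If $\gamma_i>0$, move $x_i$ to a point $x_i'$ on a column line of $B$. If $\gamma_i<0$, move it to a column line of $A$. Since $\mathcal Z\subseteq\mathcal C(A)\cap\mathcal C(B)$, we can arrange that $|x_i-x_i'|\le1$ and
$$\sum_i|\gamma_i|\,\|E_{x_i}-E_{x_i'}\|\le\|g\|/2 .$$
Repeat the construction for the remainder $\sum_i\gamma_i(E_{x_i}-E_{x_i'})$, and sum over the repetitions. We obtain
$$g=\int E_x\,d\pi_B(x)-\int E_x\,d\pi_A(x)\qquad\text{on }|t|\le1.\tag{8}$$
Here $\pi_A$ and $\pi_B$ are finite, positive, discrete measures with all moments, carried by the column lines of $A$ and $B$ respectively.

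**The noise terms.** Enumerate the unit column directions as $\theta_j$ and $\theta_j'$, starting at $j=1$. Let $\sigma_j=2^{-j}/(4L)$ and $\ell(u)=\log(\sin u/u)$. The Taylor coefficients of $\ell$ have modulus at most one, so
$$g(t)=\sum_j\ell(\sigma_j\theta_j\cdot t)-\sum_j\ell(\sigma_j\theta_j'\cdot t)$$
has finite norm. Apply (8) to it.

In both models, give the $j$th direction a uniform variable on $[-\sigma_j,\sigma_j]$. For each atom $x$ of $\pi_A$, choose one column of $A$ whose line contains $x$. Add to that term an independent symmetric compound Poisson vector with jumps $\pm x$ and total rate $\pi_A(\{x\})$. Do the same for $B$. By (8), the two characteristic functions agree on the unit ball.

Finally, in both models add independent noise along each of the $m$ common directions, with one fixed law whose characteristic function is smooth and supported in $[-\eta,\eta]$. For its density, take a normalized squared modulus of a Schwartz function with small Fourier support. For small $\eta$, both joint characteristic functions vanish outside the unit ball. They now agree everywhere.

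The uniform parts are absolutely summable, and almost surely there are finitely many jumps. So both series converge. Every noise term has all moments. Its uniform summand gives it a density and, by Cramér's theorem, makes it non-Gaussian. ∎

*Corollary 2.* Functions of $\mathcal V$ are identifiable by Theorem 1. Conversely, let $A,B$ be tame of rank $m$, with $\mathcal V(A)=\mathcal V(B)$. Their concatenation $[A\ B]$ is tame. Theorem 2 applies to $A$ and $[A\ B]$ with $\mathcal Z=\mathcal C(A)$, and likewise to $B$ and $[A\ B]$. An identifiable function therefore has the same value at all three matrices. ∎

### A.5 Proofs of Theorem 3 and Corollary 3

If $v$ is behind $T$, splitting paths at their first visit to $T$ gives $a_v\in\langle T\rangle$. If, in addition, all of $T$ is behind $T'$, then $v$ is behind $T'$.

Let $F$ be a finite vertex set that contains the observed vertices and is closed under descendants. For $u\notin F$, let $S_F(u)$ be the set of vertices at which paths from $u$ first enter $F$. Then $u$ is behind $S_F(u)$, and
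$$a_u=\sum_{v\in S_F(u)}c_va_v.\tag{9}$$
The vectors $a_v$ in (9) involve only edges inside $F$. The scalars $c_v$ involve only the other edges, and are nonzero by genericity. Rescaling the edges from outside $F$ into $v$ rescales $c_v$ alone. So varying the other edges moves $a_u$ over all of $\langle S_F(u)\rangle$.

**Lemma 3.** *Let $U$ be a vertex set, and let $\mathcal W$ be the Zariski closure of the lines $\mathbb Ra_u$, $u\in U$. There are finitely many finite sets $S_i$ such that $\langle S_i\rangle\subseteq\mathcal W$ and every $u\in U$ is behind some $S_i$.*

*Proof.* By Hilbert's basis theorem, finitely many forms define $\mathcal W$. Their coefficients generate a field $\mathbb K$ of finite transcendence degree over $\mathbb Q$.

For a finite edge set $E$, write $b_E$ for its coefficients. Choose $E$ to minimize the transcendence degree of $\mathbb K(b_E)$ over $\mathbb Q(b_E)$. Every finite superset is also a minimizer, so we may take $E$ to be the edges inside a set $F$ as above. By additivity of transcendence degree, the remaining coefficients are algebraically independent over $\mathbb K(b_E)$.

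For $u\in U\setminus F$, the equations saying $a_u\in\mathcal W$ are therefore polynomial identities in the remaining coefficients. By (9), $\langle S_F(u)\rangle\subseteq\mathcal W$. For $u\in U\cap F$, use $\{u\}$. All these sets are subsets of the finite set $F$. ∎

*Part 1.* Let $T$ be saturated, and apply Lemma 3 to the vertices behind $T$. Then $\mathcal W\subseteq\langle T\rangle\cap\mathcal V$. If every $\langle S_i\rangle$ had dimension less than $|T|$, the path rank formula would put each $S_i$ behind a set of size less than $|T|$. This contradicts saturation. Hence some $\langle S_i\rangle$ equals $\langle T\rangle$ and has dimension $|T|$. In particular, $\langle T\rangle\subseteq\mathcal V$.

Conversely, induction on $|T|$ shows that, for any finite $T$, finitely many saturated sets suffice to have each vertex behind $T$ lie behind one of them. Apply this to the set of observed vertices, which every vertex is behind. All columns then lie in a finite union of spans of saturated sets. This union is Zariski closed, so it contains $\mathcal V$.

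*Part 2.* Suppose $a_v\in\langle T\rangle$ for a saturated $T$ with $|T|\ge2$. The path rank formula puts $T\cup\{v\}$ behind a set $T'$ of size $|T|$. Everything behind $T$ is behind $T'$, so $T'$ is saturated. This contradicts the hypothesis on $v$.

Thus $\mathcal V=\mathbb Ra_v\cup\mathcal W'$, where $\mathcal W'$ is a finite union of subspaces not containing $a_v$. A representation with no non-Gaussian column parallel to $a_v$ would have its variety inside $\mathcal W'$. This contradicts Theorem 1.

*Part 3.* Generic coefficients form a residual set. Fix a saturated $T$ with $|T|\ge2$, a vector $x\in\mathbb Q^T$ and an integer $k\ge1$. Consider the condition
$$\Big|a_u-\sum_{v\in T}x_va_v\Big|<\frac1k\qquad\text{for some vertex }u.$$
It is open in the coefficients.

To see that it is dense, take generic coefficients in a basic open set. Choose $F$ to contain $T$ and the endpoints of the finitely many constrained edges. If $u\notin F$ is behind $T$, then so is every vertex of $S_F(u)$. Saturation and the path rank formula give such a $u$ with $\langle S_F(u)\rangle=\langle T\rangle$. By (9), changing only unconstrained edges places $a_u$ at the required point.

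There are countably many such conditions. On their intersection with the generic coefficients, $\mathcal C(A)=\mathcal V(A)$.

Now let $v$ be behind a saturated set of size at least two. Form $B$ by deleting all columns parallel to $a_v$. The deleted line lies in a subspace of $\mathcal V$ of dimension at least two, so $\mathcal C(B)=\mathcal V$. In particular, $B$ has rank $m$. Apply Theorem 2 with $\mathcal Z=\mathcal V$. ∎

*Corollary 3.* Necessity follows from Theorem 1. For sufficiency, both matrices contain the coordinate vectors, so Theorem 2 applies with $\mathcal Z$ equal to the common variety. ∎

### A.6 Proof of Proposition 3

Up to sign, $R_\Psi P$ is the Fourier transform of $\chi\,P(\partial)\Psi$. By Theorem 1, $\ker R_\Psi=I_d$.

On the ball, $|\hat\Psi-\Psi|\le4|\hat\varphi-\varphi|$ and $\mathbb E|\hat\varphi(t)-\varphi(t)|^2\le1/n$. Since $\|R_g\|\le C\|g\|_{L^2}$, we get $\|R_{\hat\Psi}-R_\Psi\|=O_P(n^{-1/2})$. The domain is finite-dimensional, so the nonzero singular values of $R_\Psi$ are bounded away from zero. The threshold therefore selects the correct dimension with probability tending to one. The standard perturbation bound for singular subspaces gives the rate.

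It follows that the continuous function $\theta\mapsto\sup\{|P(\theta)|:P\in I_d,\ \|P\|\le1\}$ is estimated uniformly on the sphere with error $O_P(n^{-1/2})$. With probability tending to one, $\hat{\mathcal V}_d$ contains its zero set and lies in any fixed neighborhood of that set.

Hilbert's basis theorem gives equality with $\mathcal V$ for large $d$. A point outside $r$ subspaces is separated from their union by a product of $r$ linear forms, which proves the last assertion. ∎

### A.7 Proof of Theorem 4

Suppose that $\theta^{(N)}\to\theta_1\notin\mathcal V$ along a subsequence. Choose a form $P$ of degree at least three that vanishes on $\mathcal V$ but not at $\theta_1$. Scale it so that $|P|\le1$ on the sphere. By Theorem 1, $P(\partial)\Psi=0$ near zero.

Symmetrize $\mathbf X^{(N)}$ as in A.2, obtaining $\theta_{Nj}$, $\xi_{Nj}$, $\psi_{Nj}$ and $\Psi_N$. On a small closed ball, $\Psi_N\to\Psi$ uniformly. Put $f_{Nj}(u)=\mathbb E\cos(u\xi_{Nj})$ and $v_{Nj}=\mathbb E\min(1,\xi_{Nj}^2)$.

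The average of $1-\cos(x\cdot t)$ over the ball is at least $c\min(1,|x|^2)$, and $1-f_{Nj}\le\psi_{Nj}$. Hence $\sum_jv_{Nj}\le C$. List the designated term first and the others in decreasing order of $v_{Nj}$, padding with zeros if necessary. Then $v_{Nj}\le C/(j-1)$ for $j\ge2$.

Since $\psi_{Nj}(u)\le\Psi_N(u\theta_{Nj})$, the variables $\xi_{Nj}$ are tight, and the $f_{Nj}$ are bounded away from zero on the corresponding interval. Pass to a diagonal subsequence along which $\theta_{Nj}\to\theta_j$ and $\xi_{Nj}\to\xi_j$ in law for each $j$. By Fatou's lemma, $\sum_j\mathbb E\min(1,\xi_j^2)\le C$. Therefore
$$R(t)=\Psi(t)-\sum_j\psi_j(\theta_j\cdot t)$$
is continuous on the ball.

Choose $N=N(J)\to\infty$ so that $\sum_{j>J}\psi_{Nj}(\theta_{Nj}\cdot t)\to R(t)$ uniformly as $J\to\infty$. We have
$$0\le\psi_{Nj}-(1-f_{Nj})\le C'v_{Nj}^2,\qquad\sum_{j>J}v_{Nj}^2=O(1/J).$$
It follows that
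$$\exp\Big(-\sum_{j>J}\big(1-f_{Nj}(\theta_{Nj}\cdot t)\big)\Big)\longrightarrow e^{-R(t)}$$
on the ball.

The functions on the left are characteristic functions of symmetric infinitely divisible laws. Their convergence near zero to a continuous function implies tightness. Any subsequential limit is again symmetric and infinitely divisible. So, for some quadratic form $q$ and Lévy measure $\nu$,
$$\Psi(t)=q(t)+\sum_j\psi_j(\theta_j\cdot t)+2\int(1-\cos x\cdot t)\,d\nu(x)$$
near zero. Apply Lemmas 1 and 2 with $\theta_x=x/|x|$ and $w_s=P(\theta_s)^2$. They show that $\xi_1$ is Gaussian.

By the symmetrization inequality, the designated scalar terms are tight after their medians are subtracted. A subsequential limit still has Lévy distance at least $\delta$ from every Gaussian law, and its symmetrization is $\xi_1$. This contradicts Cramér's theorem. ∎
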